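# The Price of Learned Bounds: Worst-Case Calibration of Cross-Entropy-Fitted Probability Bounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability bounding (PB) recalibrates a classifier by learning a floor and a cap on its output probabilities. We determine how much this can damage a model that is already nearly calibrated. Suppose that the probability vector of a $K$-class model has calibration error at most $\varepsilon$ in total variation, and that the two bounds minimize the population cross-entropy. For $K\le3$, the error after PB is at most $(K+1)\varepsilon$. For $K\ge4$, its worst case is $(1+o(1))\sqrt{\kappa/2}$ as $\kappa=\varepsilon\log(K/\sqrt\varepsilon)\to0$. We also find the exact limit as $\varepsilon\to0$ when $\kappa$ does not vanish. With 1,000 classes, the error can rise from 1% to more than 18%. No proper loss that is locally quadratic at the uniform distribution keeps the increase within a factor independent of $K$. Restricting the bounds does: if they allow a prediction of $1/2$, the error grows by a factor of at most $3$, which is the best constant valid for all $K$. We give a finite-sample version of this guarantee.

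## 1 Introduction

A post-hoc calibrator is usually attached to a trained classifier without knowing whether the classifier needs it. Its few parameters are fitted by cross-entropy, in the expectation that a good model will be left nearly unchanged [7]. It is therefore useful to know how large the calibration error after fitting can be, in terms of the error before fitting.

Atarashi et al. [1] proposed **probability bounding** (PB), which confines every output probability to a learned interval $[a,b]$ by means of the box-constrained softmax. They proved two calibration guarantees, both for two classes. The first says that sufficiently mild bounds do not increase the calibration error of a model that is uniformly underconfident near $0$ and uniformly overconfident near $1$. The second controls the smooth calibration error of the fitted model by an empirical post-processing gap.

However, the first guarantee does not say that the learned bounds are mild enough, and the second does not compare the fitted model with the original one. The experiments in [1] use learned bounds and between 20 and 1,000 classes.

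In this study, we find how far a guarantee of the first kind extends to that setting, with no assumption on the direction of the miscalibration. Up to three classes, it survives with a constant factor. From four classes on, it fails polynomially. The cause is specific to the box-constrained softmax. When a cap falls just below $1/2$, a prediction concentrated on two classes must release mass to its third-ranked class, however small the logit of that class is. Cross-entropy can value this so highly on a few inputs that it lowers the cap for all of them.

Our contributions are as follows. Here $\varepsilon$ bounds the calibration error of the full probability vector before PB, and fitting uses the population cross-entropy unless stated otherwise.

- For $K\ge4$, we determine the worst-case error after PB up to a factor $1+o(1)$ as $\varepsilon\to0$, uniformly in $K$ (Theorem 1). For fixed $K$, it is asymptotic to $\frac12\sqrt{\varepsilon\log(1/\varepsilon)}$.
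- For $K\ge32$ and small $\varepsilon$, we show that fitting by any locally quadratic proper loss can multiply the error by $K/30$ (Theorem 3).
- We identify a region of boxes in which the error grows only linearly (Theorem 4). It covers all boxes when $K\le3$ (Corollary 5).
- We restrict the search for the bounds so that the error is at most $3\varepsilon$, plus $O(\sqrt{\log K/N})$ when fitting on $N$ samples (Theorem 6). We also bound the cross-entropy that this costs (Corollary 7).

**Notation.** We write $\Delta^K$ for the probability simplex, $e_k$ for its vertices, and $\mathbf 1$ for the all-ones vector. For $p\in\Delta^K$ and $S\subseteq[K]$, we put $p(S)=\sum_{k\in S}p_k$ and write $p(\cdot\mid S)$ for the conditional distribution. We use $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{kl}(u\|v)$ is its value for two Bernoulli distributions. Logarithms are natural. Inequalities between vectors, $\max$, and $\mathrm{clip}(z,a,b)=\max\{a,\min\{z,b\}\}$ act coordinatewise.

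## 2 Problem Setting

**Classification problem.** Let $(X,Y)\sim\mathcal D$ with $Y\in[K]$. The baseline model $f$ is a softmax model, so its outputs are strictly positive. Throughout,
$$p=f(X),\qquad q=\mathbb E[e_Y\mid f(X)].$$

**Calibration error.** For a model $h$ with values in $\Delta^K$, we use the canonical calibration error [15]
$$\mathrm{CE}(h)=\mathbb E\,\mathrm{TV}\big(h(X),\,\mathbb E[e_Y\mid h(X)]\big).$$
For $K=2$, this is the true calibration error (TCE) analyzed in [1]. For every $K$, it is at least the top-label TCE. Jensen's inequality gives, for every map $\varphi$ and every $I\subseteq[K]$,
$$\big|\mathbb P(Y\in I)-\mathbb E[\varphi(p)(I)]\big|\le \mathrm{CE}(\varphi\circ f)\le\mathbb E\,\mathrm{TV}(\varphi(p),q).\tag{1}$$

**Probability bounding.** For $(a,b)\in\Theta=[0,1/K]\times[1/K,1]$, let $\Pi_{a,b}(p)$ minimize $\mathrm{KL}(\pi\|p)$ over $\pi\in\Delta^K\cap[a,b]^K$. This is the box-constrained softmax of the logits $\log p$, and PB outputs $f_{a,b}=\Pi_{a,b}\circ f$. The optimality conditions give [1, 10]
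$$\Pi_{a,b}(p)=\mathrm{clip}(\lambda p,a,b),\tag{2}$$
where $\lambda>0$ is any number for which the coordinates sum to one. The cross-entropy risk is
$$R(a,b)=\mathbb E[-\log f_{a,b}(X)_Y]=R^*+\mathbb E\,\mathrm{KL}(q\|\Pi_{a,b}(p)),$$
where $R^*$ is the least risk of any post-processing of $f$. A minimizer of $R$ over $\Theta$ always exists (Appendix A.1).

**Worst-case error.** We study
$$W_K(\varepsilon)=\sup\Big\{\mathrm{CE}(f_{a,b}) : \mathrm{CE}(f)\le\varepsilon,\ (a,b)\in\operatorname*{argmin}_{\Theta}R\Big\},$$
where the supremum runs over all $\mathcal D$ and $f$. This quantity involves neither sampling error nor optimization error.

## 3 Worst-Case Calibration Error of PB

We first state the main result, and then describe the hard instance and the idea of the upper bound. All proofs are in Appendix A.

Let
$$\Psi(\kappa)=\max\{u-v: 0\le v\le u\le 1,\ \mathrm{kl}(u\|v)\le\kappa\}.$$
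This is the largest total variation distance compatible with divergence $\kappa$, that is, the inverse of Vajda's tight form of Pinsker's inequality [5]. It satisfies $\Psi(\kappa)\sim\sqrt{\kappa/2}$ as $\kappa\to0$, and $\Psi(\kappa)\to1$ as $\kappa\to\infty$.

**Theorem 1.** *Let $K\ge4$, $0<\varepsilon\le1/25$, and $\kappa=\varepsilon\log(K/\sqrt\varepsilon)$. Then*
$$\sqrt{\frac{\kappa}{2+4\kappa}}-\sqrt\varepsilon\ \le\ W_K(\varepsilon)\ \le\ \sqrt{\frac\kappa2}+3\sqrt\varepsilon.\tag{3}$$
*In particular, $W_K(\varepsilon)$ is within absolute constant factors of $\min\{1,\sqrt\kappa\}$. Moreover,*
$$\lim_{\varepsilon\to0}\ \sup_{K\ge4}\left|\frac{W_K(\varepsilon)}{\Psi(\kappa)}-1\right|=0.\tag{4}$$

Thus no inequality $\mathrm{CE}(f_{a,b})\le C_K\,\mathrm{CE}(f)$ holds for learned bounds once $K\ge4$. If $\varepsilon\to0$ and $\varepsilon\log K\to\infty$, then PB can turn an error that tends to $0$ into one that tends to $1$.

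### 3.1 The Hard Instance

Two inputs suffice. The common input is perfectly calibrated and has many negligible classes. The rare input splits its prediction equally among $j$ wrong classes and ranks the true class next.

A floor $a$ would help the rare input, but it wastes mass about $Ka$ on the common input. A cap $b=(1-\gamma)/j$ sends mass about $\gamma$ directly to the true class of the rare input. The next proposition says when the cap wins.

**Proposition 2.** *Let $1\le i<j\le K-2$ be integers, $n=K-j-1$, $i/j<u<1$, $0<\gamma\le1/(j+1)$, and $0<\varepsilon<1$. Put $b_0=(1-\gamma)/j$, and suppose that*
$$0\le\xi<\varepsilon\log\frac{e(1-\varepsilon)n\gamma}{\varepsilon}-\mathrm{kl}(u\|ib_0).\tag{5}$$
*Then there is a problem with two inputs and $\mathrm{CE}(f)\le\varepsilon$ in which every $(a,b)\in\Theta$ with $R(a,b)\le R(0,b_0)+\xi$ satisfies*
$$b<1/j\qquad\text{and}\qquad\mathrm{CE}(f_{a,b})\ge(1-\varepsilon)u-i/j.$$

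**Remark (other metrics).** The lower bound in (3) uses $i=1$ and $j=2$. Break ties toward the smallest index. Then PB predicts class 1 on both inputs, with confidence below $1/2$ and accuracy $(1-\varepsilon)u$. Hence the same lower bound holds for the top-label TCE, for its population binned version with any bins, and for the smooth calibration error of the top label.

**Remark (empirical minimizers).** On this instance, the empirical risk converges uniformly on $\Theta$. Taking $\xi>0$ shows that the conclusion holds for every empirical minimizer, with probability tending to one as the validation set grows.

### 3.2 The Upper Bound

Comparing the learned box with $(\varepsilon/K,1)$ and applying Pinsker's inequality gives the right order. It gives the wrong constant when $K$ is fixed. We instead loosen the learned box by a factor $e^r$, with $r$ of the order of the error that we want to prove. This moves every probability by $O(r)$, so a miscalibrated input loses at most about $\log(rK/\varepsilon)\approx\log(K/\sqrt\varepsilon)$. On calibrated inputs, the gain is at least $r$ times the mass that PB had moved, less $r^2/8$. Balancing the two effects gives the constant in (3).

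### 3.3 Other Loss Functions

PB can be fitted with other losses, but this does not give a guarantee that is linear in $\varepsilon$ and free of $K$. For a proper loss $\ell$, let $D_\ell(q,p)=\sum_yq_y(\ell(y,p)-\ell(y,q))$. We call $\ell$ *locally quadratic* if it is finite near $\mathbf 1/K$ and
$$D_\ell(\mathbf 1/K+z,\ \mathbf 1/K+z')=(z-z')^\top M(z-z')+o(\|z\|_2^2+\|z'\|_2^2)$$
for a matrix $M$ that is positive definite on vectors with zero sum. Cross-entropy and the Brier score are examples. The loss need not treat the classes symmetrically.

**Theorem 3.** *Let $K\ge32$ and let $\ell$ be a locally quadratic proper loss. For all sufficiently small $\varepsilon>0$, there is a problem with $\mathrm{CE}(f)=\varepsilon$ in which every minimizer $(a,b)$ of the expected $\ell$-risk over $\Theta$ satisfies $\mathrm{CE}(f_{a,b})\ge K\varepsilon/30$.*

## 4 Restricted PB

We return to cross-entropy and change the set of boxes instead of the loss. The instance in Proposition 2 needs at least two classes to be pushed against the cap, with further mass left to distribute. The condition
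$$2b+(K-2)a\ge1\tag{6}$$
rules this out.

We call $(a,b)$ *stable* if $R(a,b)<\infty$ and $R(sa,\,1-s(1-b))\ge R(a,b)$ for all $s<1$ sufficiently close to $1$. Every local minimizer over $\Theta$ with finite risk is stable.

**Theorem 4.** *Let $(a,b)\in\Theta$ be stable and satisfy (6). Let $\beta=\min\{b,\,1-(K-1)a\}$ be the largest probability that the box allows. Then*
$$\mathrm{CE}(f_{a,b})\le\Big(1+\frac1\beta\Big)\mathrm{CE}(f).$$

With at most three classes, every box is equivalent to one that satisfies (6). Four classes is therefore the exact threshold for the behavior in Theorem 1.

**Corollary 5.** *For $K\in\{2,3\}$ and $\varepsilon\le1/2$, we have $\varepsilon\le W_K(\varepsilon)\le(K+1)\varepsilon$.*

For general $K$ and $\beta\in[1/2,1)$, we define **restricted PB** as PB fitted over
$$\Theta_\beta=\Big[0,\frac{1-\beta}{K-1}\Big]\times[\beta,1].$$
Only the ranges of the two parameters change.

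**Theorem 6.** *Let $K\ge2$ and $\beta\in[1/2,1)$.*

*(a) Every local minimizer $(a,b)$ of $R$ over $\Theta_\beta$ with finite risk satisfies $\mathrm{CE}(f_{a,b})\le(1+1/\beta)\,\mathrm{CE}(f)$.*

*(b) Draw $N$ i.i.d. validation samples independently of $f$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every local minimizer $(\hat a,\hat b)$ of the empirical cross-entropy over $\Theta_\beta$ satisfies*
$$\mathrm{CE}(f_{\hat a,\hat b})\le\Big(1+\frac1\beta\Big)\mathrm{CE}(f)+C\sqrt{\frac{\log K+\log(1/\delta)}{N}},$$
*where $C$ is an absolute constant.*

*(c) The factor $1+1/\beta$ in (a) cannot be replaced by a smaller one independent of $K$, even for global minimizers.*

**Remark (the threshold $1/2$).** The lower bound in (3) compares all caps $b\ge1/2$ with the single box $(0,\frac12-\frac45\sqrt\varepsilon)$. It therefore persists, for $K\ge4$ and small $\varepsilon$, if the range of $b$ in $\Theta_{1/2}$ is extended below $1/2$ by any fixed amount. The same threshold appears in [1], where $b>1/2$ is the condition for preserving the top-1 prediction.

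The restriction costs some cross-entropy. For any rule that selects a box, a cost of this order is the price of escaping the error in Theorem 1.

**Corollary 7.** *Let $K$, $\varepsilon$, and $\kappa$ be as in Theorem 1. If $\mathrm{CE}(f)\le\varepsilon$, then every global minimizer $(a,b)$ of $R$ over $\Theta_{1/2}$ satisfies*
$$\mathrm{CE}(f_{a,b})\le3\varepsilon\qquad\text{and}\qquad R(a,b)\le R^*+4\kappa.$$
*Conversely, there is a problem with $\mathrm{CE}(f)\le\varepsilon$ in which every $(a,b)\in\Theta$ satisfies*
$$R(a,b)>\min_\Theta R+\frac\kappa2\qquad\text{or}\qquad\mathrm{CE}(f_{a,b})\ge\sqrt{\frac{\kappa}{4+4\kappa}}-\sqrt\varepsilon.$$

## 5 Related Work

### 5.1 Guarantees for Post-Hoc Calibration

The closest work is [1], which introduced PB and the general form of (2). The case of upper bounds alone is due to Martins and Kreutzer [10]. Our results do not contradict the binary theorems of [1], and Theorem 6(b) is not directly comparable with the finite-sample bound there. That bound uses the empirical post-processing gap, whereas ours uses the error of the baseline.

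Błasiok et al. [4] showed that a predictor is smoothly calibrated when Lipschitz post-processing cannot reduce its proper loss. Futami and Nitanda [6] proved uniform convergence of the smooth calibration error. Both works concern two classes.

On the negative side, Gupta et al. [8] showed that injective post-hoc maps cannot be calibrated in a distribution-free sense. Rossellini et al. [13] gave a distribution on which population Platt scaling remains miscalibrated. These results show that a calibrator may fail to remove error, whereas we quantify the error that it creates. Mattei and Loureiro [11] studied the structure of temperature scaling and its fit by cross-entropy. We are not aware of an earlier bound, in either direction, on the error of multiclass PB with learned bounds relative to its baseline.

### 5.2 Maximum Likelihood under Misspecification

Fitting PB is maximum likelihood in a misspecified model, and maximum likelihood is known to be sensitive to small perturbations in total variation [2]. Barber and Samworth [3] found the sharp Hölder exponent of the log-concave maximum likelihood projection, from Wasserstein to Hellinger distance. They prove their lower bound with a rare contaminating component, and their upper bound by comparison with a regularized solution. Theorem 1 follows this general plan for a different model and with different arguments.

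The first-order inequality (12) below has the form familiar from convex models [12]. The PB family is not convex, and Lemma 10 supplies the direction in which the inequality is available. The truncated Pinsker inequality (8) is a small modification of the proof in [14, Lemma 2.5].

## 6 Numerical Examples

The following table evaluates Proposition 2 with $\varepsilon=0.01$, $i=1$, $j=2$, and $\gamma=0.025$. It covers $K=4$ and the class counts used in the experiments of [1]. In each row, the third column exceeds the fourth, which verifies (5) with $\xi=0$.

| $K$ | $u$ | First term in (5) | $\mathrm{kl}(u\Vert b_0)$ | Error before PB | Error after PB | Error after PB over $\Theta_{1/2}$ |
|---|---|---|---|---|---|---|
| 4 | 0.58 | 0.0191 | 0.0172 | ≤ 1% | ≥ 7.4% | ≤ 3% |
| 20 | 0.64 | 0.0474 | 0.0470 | ≤ 1% | ≥ 13.3% | ≤ 3% |
| 100 | 0.66 | 0.0648 | 0.0604 | ≤ 1% | ≥ 15.3% | ≤ 3% |
| 200 | 0.67 | 0.0719 | 0.0678 | ≤ 1% | ≥ 16.3% | ≤ 3% |
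| 1,000 | 0.69 | 0.0881 | 0.0839 | ≤ 1% | ≥ 18.3% | ≤ 3% |

These are constructed instances with large logit gaps. We do not claim that they are typical of trained networks.

## 7 Conclusion

We determined the worst-case calibration error of PB fitted by population cross-entropy. It is linear in the baseline error $\varepsilon$ for at most three classes. For four or more, it is asymptotically $\Psi(\varepsilon\log(K/\sqrt\varepsilon))$ as $\varepsilon\to0$. Requiring the box to allow a prediction of $1/2$ restores a linear guarantee for every $K$.

Our upper bounds limit the harm done by PB and do not promise an improvement. They also require a small calibration error for the whole probability vector, which is stronger than top-label calibration. Instance-dependent bounds and joint fitting with a temperature are not covered.

## A Proofs

### A.1 Preliminary

Formula (2) remains valid for $b>1$, and then gives the same vector as $b=1$. Every coordinate of $\mathrm{clip}(\lambda p,a,b)$ is nondecreasing in $\lambda$.

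Let $\pi=\Pi_{a,b}(p)=\mathrm{clip}(\lambda p,a,b)$, $\pi'=\Pi_{a',b'}(p)$, and $\nu=\mathrm{clip}(\lambda p,a',b')$. By monotonicity, the coordinates of $\pi'-\nu$ share one sign. Hence $\|\pi'-\nu\|_1=|1-\sum_k\nu_k|\le\|\nu-\pi\|_1$, which gives
$$\mathrm{TV}(\pi,\pi')\le\|\nu-\pi\|_1.\tag{7}$$
In particular, $\Pi_{a,b}(p)$ is positive and continuous in $(a,b)$. By Fatou's lemma, $R$ is lower semicontinuous, so it attains its minimum on $\Theta$ and on $\Theta_\beta$. These minima are finite, because $a>0$ is allowed.

We also need a truncated Pinsker inequality. For positive $\pi,\pi'\in\Delta^K$,
$$\sum_k\pi'_k\min\Big\{\log\frac{\pi'_k}{\pi_k},4\Big\}\ge2\,\mathrm{TV}(\pi,\pi')^2.\tag{8}$$
To see this, note that for all $z>0$,
$$z\min\{\log z,4\}-z+1\ge\frac{3(z-1)^2}{2(z+2)}.$$
For $z\le e^4$, this is the standard inequality in the proof of [14, Lemma 2.5]. For $z>e^4$, the left side is $3z+1$ and the right side is at most $3z/2$. Put $z=\pi'_k/\pi_k$, multiply by $\pi_k$, and sum. The Cauchy–Schwarz inequality and $\sum_k(\pi'_k+2\pi_k)=3$ then give (8).

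Finally, let $\phi(\kappa)=\sqrt{\kappa/(2+4\kappa)}<1/2$. If $0\le t\le z=\phi(\kappa)$, then with $v=\frac12-t$ and $u=v+z$,
$$\mathrm{kl}(u\|v)=\int_v^u\frac{u-s}{s(1-s)}\,ds\le\frac{z^2/2}{1/4-z^2}=\kappa.\tag{9}$$
Together with Pinsker's inequality, this gives $\phi(\kappa)\le\Psi(\kappa)\le\sqrt{\kappa/2}$. The function $\Psi$ is concave because $\mathrm{kl}$ is jointly convex, so it is continuous on $(0,\infty)$. Taking $u=1$ gives $\Psi(\kappa)\ge1-e^{-\kappa}$.

### A.2 Proof of Proposition 2

Fix a small $\eta>0$. The input $A$ has probability $1-\varepsilon$, and
$$p^A=q^A=\Big(\underbrace{\tfrac ui,\dots,\tfrac ui}_{i},\ \underbrace{\tfrac{1-u-\eta}{j+1-i},\dots,\tfrac{1-u-\eta}{j+1-i}}_{j+1-i},\ \underbrace{\tfrac\eta n,\dots,\tfrac\eta n}_{n}\Big).$$
The input $B$ has probability $\varepsilon$, and
$$p^B\propto(\underbrace{1,\dots,1}_{j},\ \eta,\ \underbrace{\eta^2,\dots,\eta^2}_{n}),\qquad q^B=e_{j+1}.$$
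Then $\mathrm{CE}(f)\le\varepsilon$. Writing $\pi^A,\pi^B$ for the outputs of PB, we have
$$R(a,b)-R^*=(1-\varepsilon)\,\mathrm{KL}(p^A\|\pi^A)+\varepsilon\log(1/\pi^B_{j+1}).$$

**The box $(0,b_0)$.** The assumption on $\gamma$ gives $b_0\ge1/(j+1)\ge\gamma$. Let $\eta$ be small.

On $A$, the first $i$ coordinates are capped and the others are multiplied by $(1-ib_0)/(1-u)>1$. The others respect the cap, since $(1-ib_0)/(j+1-i)\le b_0$. Thus $\mathrm{KL}(p^A\|\pi^A)=\mathrm{kl}(u\|ib_0)$.

On $B$, the first $j$ coordinates are capped and the others share the mass $\gamma$ proportionally. Thus $\pi^B_{j+1}=\gamma/(1+n\eta)$. As $\eta\to0$, we obtain
$$R(0,b_0)-R^*\le\mathrm{kl}(u\|ib_0)+\varepsilon\log(1/\gamma)+o(1).$$

**Boxes with $b\ge1/j$.** We have $\Pi_{a,1}(p^B)=\max\{\lambda p^B,a\}$ for some $\lambda\le1$. All coordinates of this vector are at most $1/j$, so it equals $\pi^B$. Hence $\pi^B_{j+1}\le a+\eta$.

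The last $n$ coordinates of $\pi^A$ have total mass $w\ge na$. Let $h_2$ be the binary entropy. By data processing,
$$\mathrm{KL}(p^A\|\pi^A)\ge\mathrm{kl}(\eta\|w)\ge(1-\eta)w-h_2(\eta)\ge na-\eta-h_2(\eta).$$
Therefore, uniformly over these boxes,
$$R(a,b)-R^*\ge(1-\varepsilon)n(a+\eta)+\varepsilon\log\frac1{a+\eta}-o(1)\ge\varepsilon\log\frac{e(1-\varepsilon)n}{\varepsilon}-o(1).$$
The last step minimizes over the value of $a+\eta$.

**Conclusion.** By (5), for small $\eta$, every box with $b\ge1/j$ has $R(a,b)>R(0,b_0)+\xi$. If $b<1/j$, then PB assigns mass less than $i/j$ to $I=[i]$ on both inputs, whereas $\mathbb P(Y\in I)=(1-\varepsilon)u$. The claim follows from (1). ∎

### A.3 Proof of Theorem 1

We first prove two lemmas. The first quantifies the gain from loosening a box.

**Lemma 8.** *Let $(a,b)\in\Theta$, $0<\varepsilon<1$, and $\varepsilon\le r\le4$. Put $a'=\max\{e^{-r}a,\varepsilon/K\}$ and $b'=e^rb$. For positive $p\in\Delta^K$, let*
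$$\pi=\Pi_{a,b}(p),\qquad\pi'=\Pi_{a',b'}(p),\qquad g_k=\min\{\log(\pi'_k/\pi_k),4\}.$$
*Then $-\log(1+3rK/\varepsilon)\le g_k\le4$ for all $k$, and*
$$\sum_kp_kg_k\ge r\,\mathrm{TV}(p,\pi)-\frac{r^2}8-\frac{(r+4)\varepsilon}{1-\varepsilon}.\tag{10}$$

*Proof.* We first show that $\mathrm{TV}(\pi,\pi')\le3r$. We may assume $r\le1$. With $\nu$ as in (7),
$$|\nu_k-\pi_k|\le|a-a'|+(e^r-1)\pi_k.$$
Also $K|a-a'|\le\max\{r,\varepsilon\}=r$ and $e^r-1\le2r$. So (7) gives the bound. It follows that $\pi_k\le\pi'_k+3r$. Since $\pi'_k\ge\varepsilon/K$, the range of $g_k$ is as stated.

Next, write $\pi'=\mathrm{clip}(\lambda'p,a',b')$, and define
$$c=1/\lambda',\qquad d=p-c\pi',\qquad\tau=\min\{1,c\}\,\mathrm{TV}(\pi,\pi').$$
We have $\sum_kp_kg_k=c\sum_k\pi'_kg_k+\sum_kd_kg_k$. By (8), the first term is at least $2\tau^2$. For the second term, we distinguish three cases.

- If $d_k>0$, then $\pi'_k=b'$, and hence $g_k\ge r$.
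- If $d_k<0$ and $a'=e^{-r}a$, then $\pi'_k=a'$, and hence $g_k\le-r$.
- If $d_k<0$ and $a'\ne e^{-r}a$, then $\pi'_k=a'=\varepsilon/K$ and $|d_k|\le c\varepsilon/K$. In this case $1=\sum_l\pi'_l\le\lambda'+\varepsilon$, so $c\le1/(1-\varepsilon)$. Also $d_kg_k\ge r|d_k|-(r+4)|d_k|$.

Summing over $k$ and using $2\tau^2\ge r\tau-r^2/8$, we get
$$\sum_kp_kg_k\ge r(\tau+\|d\|_1)-\frac{r^2}{8}-\frac{(r+4)\varepsilon}{1-\varepsilon}.$$

It remains to show that $\mathrm{TV}(p,\pi)\le\tau+\|d\|_1$. We have $|1-c|=|\sum_kd_k|\le\|d\|_1$. The bound now follows from
$$p-\pi=\begin{cases}c(\pi'-\pi)+d-(1-c)\pi,&c\le1,\\(\pi'-\pi)+d+(c-1)\pi',&c>1.\end{cases}$$
∎

**Lemma 9.** *If $\mathrm{CE}(f)\le\varepsilon$ with $0<\varepsilon\le1/2$, then $R(\varepsilon/K,1)\le R^*+\varepsilon\log(K/\varepsilon^2)+3\varepsilon$.*

*Proof.* Let $\pi=\Pi_{\varepsilon/K,1}(p)=\max\{\lambda p,\varepsilon/K\}$. As above, $\lambda\ge1-\varepsilon$. Averaging the two lower bounds on $\pi_k$ with weights $1-\varepsilon$ and $\varepsilon$ gives $\pi_k\ge(1-\varepsilon)^2p_k+\varepsilon^2/K$.

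Split $q_k=\min\{p_k,q_k\}+(q_k-p_k)_+$. The log-sum inequality yields
$$q_k\log\frac{q_k}{\pi_k}\le2\min\{p_k,q_k\}\log\frac1{1-\varepsilon}+(q_k-p_k)_+\log\frac K{\varepsilon^2}.$$
Sum over $k$, take expectations, and use $2\log\frac1{1-\varepsilon}\le3\varepsilon$. ∎

In the rest of this section, $\Lambda=\log(K/\sqrt\varepsilon)\ge\log20$, so that $\kappa=\varepsilon\Lambda$.

**The upper bound in (3).** We may assume $\kappa\le2$, since $W_K\le1$. Let $(a,b)$ minimize $R$, and apply Lemma 8 with $r=\sqrt{8\kappa}\in[\varepsilon,4]$. By optimality,
$$\mathbb E\sum_kq_kg_k\le R(a,b)-R(a',\min\{b',1\})\le0.$$
Since $\sum_k(p_k-q_k)g_k\le\mathrm{TV}(p,q)(\max_kg_k-\min_kg_k)$, it follows that
$$\mathbb E\sum_kp_kg_k\le\varepsilon\big(4+\log(1+3rK/\varepsilon)\big).$$
Moreover, $1+3rK/\varepsilon=1+3\sqrt{8\Lambda}\,e^\Lambda\le9\sqrt\Lambda\,e^\Lambda$, and $4+\log9+4/(1-\varepsilon)\le10.4$. Combining these facts with (10), (1), and the triangle inequality gives
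$$\begin{aligned}\mathrm{CE}(f_{a,b})&\le\varepsilon+\frac r8+\frac{\varepsilon(\Lambda+\frac12\log\Lambda+10.4)}{r}+\frac\varepsilon{1-\varepsilon}\\&=\sqrt{\frac\kappa2}+\frac{10.4+\frac12\log\Lambda}{\sqrt{8\Lambda}}\sqrt\varepsilon+\varepsilon+\frac\varepsilon{1-\varepsilon}.\end{aligned}$$
The coefficient of $\sqrt\varepsilon$ decreases in $\Lambda$ and is below $2.3$ at $\Lambda=\log20$. The last two terms sum to less than $0.5\sqrt\varepsilon$. This proves the upper bound.

**The lower bound in (3).** We prove more generally that, for $0\le\xi<\kappa$, there is a problem with $\mathrm{CE}(f)\le\varepsilon$ in which
$$R(a,b)\le\min_\Theta R+\xi\quad\Longrightarrow\quad\mathrm{CE}(f_{a,b})\ge\phi(\kappa-\xi)-\sqrt\varepsilon.\tag{11}$$
Let $z=\phi(\kappa-\xi)$. We may assume $z>\sqrt\varepsilon$. Put $t=\frac45\sqrt\varepsilon$, and take
$$i=1,\qquad j=2,\qquad\gamma=2t\le\tfrac13,\qquad u=\tfrac12-t+z\in(\tfrac12,1).$$
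Then $b_0=\frac12-t$, and (9) gives $\mathrm{kl}(u\|b_0)\le\kappa-\xi$. The first term in (5) exceeds $\kappa$, because
$$e(1-\varepsilon)\cdot\frac{K-3}{K}\cdot\frac85\ge e\cdot\frac{24}{25}\cdot\frac14\cdot\frac85>1.$$
Proposition 2 therefore gives $\mathrm{CE}(f_{a,b})\ge z-t-\varepsilon\ge z-\sqrt\varepsilon$, which is (11). Taking $\xi=0$ proves the lower bound in (3).

The statement on constant factors follows from (3), from $W_K\le1$, and from $\phi(\kappa)/\sqrt\varepsilon=(2/\Lambda+4\varepsilon)^{-1/2}>1.09$.

**The limit (4).** It suffices to treat sequences of pairs $(K,\varepsilon)$ with $\varepsilon\to0$ and $\kappa\to\kappa_0\in[0,\infty]$.

Suppose that $\kappa_0=0$. Since $\Lambda\to\infty$, we have $\sqrt\varepsilon=o(\sqrt\kappa)$. Both sides of (3), and also $\Psi(\kappa)$, are then asymptotic to $\sqrt{\kappa/2}$.

Suppose that $\kappa_0>0$, and set $\Psi(\infty)=1$. Then $\varepsilon\log K\to\kappa_0$ and $K\to\infty$.

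For the upper bound, let $(a,b)$ minimize $R$, and let $\pi=\Pi_{a,b}(p)$. Lemma 9 gives $\mathbb E\,\mathrm{KL}(q\|\pi)\le\kappa+o(1)$. Consider the joint law of $p$ and a label drawn from $q$, and the joint law of $p$ and a label drawn from $\pi$. Their divergence is $\mathbb E\,\mathrm{KL}(q\|\pi)$, and their total variation distance is $\mathbb E\,\mathrm{TV}(q,\pi)$. Apply data processing to an event that attains this distance. By (1), we get $W_K(\varepsilon)\le\Psi(\kappa+o(1))$, so $\limsup W_K(\varepsilon)\le\Psi(\kappa_0)$.

For the lower bound, fix $0<i/j<u<1$ with $\mathrm{kl}(u\|i/j)<\kappa_0$. Choose a fixed $\gamma\in(0,1/(j+1)]$ with $\mathrm{kl}(u\|(1-\gamma)i/j)<\kappa_0$. The first term in (5) is $\varepsilon\log K+o(1)$, so Proposition 2 eventually applies with $\xi=0$. Hence $\liminf W_K(\varepsilon)\ge u-i/j$.

The supremum of $u-i/j$ over these choices is $\Psi(\kappa_0)$. This is clear for $\kappa_0=\infty$. For finite $\kappa_0$, move the two coordinates of a maximizer in the definition of $\Psi$ slightly toward each other. This strictly decreases $\mathrm{kl}$, and the smaller coordinate can be taken rational. ∎

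### A.4 Proof of Theorem 3

Let $v_i\in\mathbb R^K$ have its first $i$ coordinates equal to $(K-i)/i$ and the others equal to $-1$. Then $\|v_i\|_2^2=K(K-i)/i$ and $\frac12\|v_i\|_1=K-i$. Put $n=\lceil K/2\rceil$, $\rho=\varepsilon/2$, and $w=2/(K-2)\le1/15$. Draw one of the following three types, and then permute the classes uniformly at random.

| Type | Probability | $p-\mathbf 1/K$ | $q-\mathbf 1/K$ |
|---|---|---|---|
| $A$ | $(1-w)/2$ | $\rho v_n$ | $\rho v_n$ |
| $B$ | $w$ | $\rho v_2$ | $0$ |
| $C$ | $(1-w)/2$ | $\rho v_1/2$ | $\rho v_1/2$ |

Then $\mathrm{CE}(f)=w\rho(K-2)=\varepsilon$.

Write $a=1/K-\rho\alpha$ and $b=1/K+\rho\alpha'$. By symmetry and strict convexity, the projection of $\mathbf 1/K+\rho tv_i$, for $t>0$, is the nearest feasible point on the same line. It is therefore $\mathbf 1/K+\rho sv_i$ with $s=\min\{t,\alpha,i\alpha'/(K-i)\}$. For the three types, this gives
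$$s_A=\min\Big\{1,\alpha,\frac{n\alpha'}{K-n}\Big\},\quad s_B=\min\Big\{1,\alpha,\frac{2\alpha'}{K-2}\Big\},\quad s_C=\min\Big\{\frac12,\alpha,\frac{\alpha'}{K-1}\Big\}.$$

Averaged over permutations, the quadratic form of $M$ equals $c\|\cdot\|_2^2$ on vectors with zero sum, for some $c>0$. Up to an additive constant, the $\ell$-risk is thus $cK\rho^2(F+o(1))$ as $\rho\to0$, uniformly on $\Theta$, where
$$F=\frac{1-w}2\Big[(1-s_A)^2\frac{K-n}n+\Big(\frac12-s_C\Big)^2(K-1)\Big]+s_B^2.$$

For small $\rho$, the choice $\alpha=1/2$, $b=1$ gives $F\le3/8$. If $s_B\ge2/3$, then $F\ge4/9$. If $s_C\le1/3$, then $F\ge\frac7{15}\cdot\frac{31}{36}>0.4$. Hence, for small $\rho$, every minimizer has $s_B<2/3$ and $s_C>1/3$.

The second inequality gives $\alpha>1/3$ and $\alpha'>(K-1)/3$, so $2\alpha'/(K-2)>2/3$. The first inequality then forces $\alpha<2/3$, so $s_A<2/3$.

All three coefficients are positive. The set of coordinates of the output that exceed $1/K$ therefore determines $p$. Type $A$ alone gives
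$$\mathrm{CE}(f_{a,b})\ge\frac{1-w}2(1-s_A)\rho(K-n)\ge\frac{7(K-1)}{180}\varepsilon\ge\frac{K\varepsilon}{30}.$$
∎

### A.5 Proof of Theorem 4

Under (6), loosening the box mixes the output with its own conditional distribution on a set of leading classes.

**Lemma 10.** *Let $(a,b)\in\Theta$ satisfy (6), and let $\beta=\min\{b,1-(K-1)a\}$. For positive $p\in\Delta^K$ and $s\in(0,1]$, put $\pi^s=\Pi_{sa,\,1-s(1-b)}(p)$ and $\pi=\pi^1$. There is a nonempty set $S=S(p,a,b)$ such that*

*(i) $\pi(S)\ge\beta$ and $\pi\ge\frac{\pi(S)}{p(S)}\,p$;*

*(ii) $\pi^s\ge s\pi$ for all $s$, and $\pi^s=s\pi+(1-s)\,\pi(\cdot\mid S)$ for all $s$ sufficiently close to $1$.*

*Proof.* Order the classes so that $p_1\ge\dots\ge p_K$. Let $T_l=p_1+\dots+p_l$ and
$$\lambda_0=\min_{1\le l\le K}\frac{1-(K-l)a}{T_l}>0.$$
Since $\sum_k\max\{\lambda p_k,a\}=\max_{0\le l\le K}\{\lambda T_l+(K-l)a\}$, this sum equals one at $\lambda=\lambda_0$. A minimizing $l$ satisfies $\lambda_0T_l\ge la$, so $\lambda_0p_1\ge a$.

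*Case 1: $\lambda_0p_1\le b$.* Put $\lambda=\lambda_0$, so that $\pi=\max\{\lambda p,a\}$. Take $S=\{k:\lambda p_k\ge a\}$. Then $\pi(S)=1-(K-|S|)a\ge\beta$ and $\pi(S)/p(S)=\lambda$, which proves (i).

*Case 2: $\lambda_0p_1>b$.* There is a $\lambda>\lambda_0$ with $\sum_{k\ge2}\max\{\lambda p_k,a\}=1-b$. Each term is at most $1-b-(K-2)a$, which is at most $b$ by (6). Hence $\pi_1=b$, and $\pi_k=\max\{\lambda p_k,a\}$ for $k\ge2$. Take $S=\{1\}$. Then $\pi(S)=b\ge\beta$ and $\pi(S)/p(S)=b/p_1<\lambda$, which proves (i).

For (ii), let $b_s=sb+1-s$ and $\nu=\mathrm{clip}(s\lambda p,sa,b_s)$. In both cases, $\nu_k=s\pi_k$ for $k\ge2$, and $s\pi_1\le\nu_1\le s\pi_1+1-s$. Thus $\sum_k\nu_k\le1$, and monotonicity in $\lambda$ gives $\pi^s\ge\nu\ge s\pi$.

In Case 2, we have $s\lambda p_1\ge b_s$ for $s$ near $1$. Then $\nu=s\pi+(1-s)e_1$ sums to one and equals $\pi^s$.

In Case 1, let $c=s+(1-s)/\pi(S)\ge1$. For $k\in S$, we have $c\lambda p_k=c\pi_k\in[sa,b_s]$. For $k\notin S$ and $s$ near $1$, we have $c\lambda p_k\le sa$. Hence $\mathrm{clip}(c\lambda p,sa,b_s)=s\pi+(1-s)\pi(\cdot\mid S)$. This vector sums to one and so equals $\pi^s$. ∎

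*Proof of Theorem 4.* Define
$$\psi_{a,b}(p,y)=\frac{\mathbb 1\{y\in S\}}{\pi(S)}.$$
By Lemma 10(ii), the quantity $(1-s)^{-1}\log(\pi_y/\pi^s_y)$ is at most $2$ for $s\in[1/2,1)$. It converges to $1-\psi_{a,b}(p,y)$ as $s\uparrow1$. By stability, its expectation is nonnegative for $s$ near $1$. The reverse Fatou lemma gives
$$\mathbb E\,\psi_{a,b}(p,Y)\le1.\tag{12}$$

By Lemma 10(i),
$$\mathrm{TV}(p,\pi)=\sum_k(p_k-\pi_k)_+\le1-\frac{\pi(S)}{p(S)}\le\frac{p(S)}{\pi(S)}-1\le\frac{q(S)}{\pi(S)}-1+\frac{\mathrm{TV}(p,q)}{\beta}.$$
Add $\mathrm{TV}(p,q)$, take expectations, and use (1). For every box satisfying (6), stable or not, we obtain
$$\mathrm{CE}(f_{a,b})\le\Big(1+\frac1\beta\Big)\mathrm{CE}(f)+\mathbb E\,\psi_{a,b}(p,Y)-1.\tag{13}$$
The theorem follows from (12) and (13). ∎

### A.6 Proof of Corollary 5

Let $(a,b)$ minimize $R$. For $K=2$, condition (6) always holds.

For $K=3$, every distribution with coordinates at most $b$ has coordinates at least $1-2b$. Replacing $a$ by $\max\{a,1-2b\}\le1/3$ therefore leaves the predictor unchanged. The new pair is a minimizer in $\Theta$ and satisfies (6).

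In both cases $\beta\ge1/K$, so Theorem 4 gives the upper bound. For the lower bound, take $p=\mathbf 1/K$, which no box changes, and take $q$ at distance $\varepsilon$ from it. ∎

### A.7 Proof of Theorem 6

**Part (a).** Every box in $\Theta_\beta$ satisfies (6) and allows the probability $\beta$. The set $\Theta_\beta$ is closed under $(a,b)\mapsto(sa,1-s(1-b))$ for $s\in(0,1]$. A local minimizer with finite risk is therefore stable, and Theorem 4 applies.

**Part (b).** The proof of (12) holds for any distribution of $(p,Y)$. Applied to the empirical distribution, it shows that the sample mean of $\psi_{\hat a,\hat b}$ is at most $1$. By (13), it suffices to bound the deviation of the sample means uniformly over the class $\{\psi_{a,b}:(a,b)\in\Theta_\beta\}$. This class takes values in $[0,2]$.

We use the following result [9]. For a class of $[0,1]$-valued functions of pseudo-dimension $d$, with probability at least $1-\delta$, all sample means are within $C'\sqrt{(d+\log(1/\delta))/N}$ of their expectations, where $C'$ is an absolute constant.

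Fix $(p,y)$ and a threshold $\theta$, and use the notation of Lemma 10.

- Case 2 holds exactly when $(1-(K-l)a)p_1>bT_l$ for all $l\in[K]$.
- In Case 1, $k\in S$ exactly when $(1-(K-l)a)p_k\ge aT_l$ for all $l\in[K]$.
- The value $\pi(S)$ is one of the $K+1$ numbers $b$ and $1-ma$, where $0\le m<K$.

Whether $\psi_{a,b}(p,y)>\theta$ is thus determined by the signs of at most $K+K^2+(K+1)=(K+1)^2$ affine functions of $(a,b)$. Any $m$ affine functions on the plane produce at most $2m^2+1$ sign vectors, since this bounds the number of faces of an arrangement of $m$ lines. Shattering $d$ points therefore requires $2^d\le2d^2(K+1)^4+1$. Hence $d=O(\log K)$, which proves (b).

**Part (c).** Let $K\ge4$ and $\alpha=(1-\beta)/(K-1)<1/K$. Fix a small $\eta>0$, and define $w\in(0,1)$ by $(1-w)\eta\alpha=w(1-\alpha)$. We use two inputs.

- The input $A$ has probability $1-w$. The last coordinate of $p^A$ is $(1-\eta)\alpha$, the others are equal, and $q^A=p^A$.
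- The input $B$ has probability $w$. The last $K-2$ coordinates of $p^B$ are $(1-\eta)\alpha$, and the first two are equal. Its label is uniform on $\{3,\dots,K\}$.

For small $\eta$, all coordinates are below $\beta$, so the cap never binds on $\Theta_\beta$. The risk is constant for $a\le(1-\eta)\alpha$. For $(1-\eta)\alpha<a\le\alpha$, the floor binds exactly on the coordinates equal to $(1-\eta)\alpha$, and
$$a\,\frac{\partial R}{\partial a}=(1-w)\frac{a-(1-\eta)\alpha}{1-a}-w.$$
The right side increases in $a$ and vanishes at $a=\alpha$. Every global minimizer over $\Theta_\beta$ therefore has $a=\alpha$.

The two outputs differ in their third coordinate, both before and after PB. Using $1-(K-2)\alpha=\beta+\alpha$, we find
$$\mathrm{CE}(f)=w\big(\beta+\alpha+(K-2)\eta\alpha\big),\qquad\mathrm{CE}(f_{\alpha,b})=(1-w)\eta\alpha+w(\beta+\alpha)=w(1+\beta).$$
As $\eta\to0$, the ratio tends to $(1+\beta)/(\beta+\alpha)$. This tends to $1+1/\beta$ as $K\to\infty$. ∎

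### A.8 Proof of Corollary 7

The bound $3\varepsilon$ is Theorem 6(a) with $\beta=1/2$. The box $(\varepsilon/K,1)$ belongs to $\Theta_{1/2}$, and $\log(K/\varepsilon^2)+3\le4\log(K/\sqrt\varepsilon)$ for $K\ge4$. Lemma 9 therefore gives the bound on the risk. The converse is (11) with $\xi=\kappa/2$. ∎
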